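# The first inertial correction to minimal dissipation in nanomechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Langevin–Kramers particle is steered between two equilibrium states by a potential force. The cost is the dissipation plus $g\ge0$ times a quadratic cost of the control. We determine the minimal cost to first order in the Stokes number, in any dimension, when the final state is prescribed asymptotically through $N$ levels of the kinetic hierarchy. The minimum is over potentials that vary on the macroscopic length scale, with arbitrary time dependence. The end states are smooth, have Gaussian-type tails and may be multimodal. When the overdamped problem is optimal mass transport, its map is assumed bi-Lipschitz. The coefficient is explicit. Level $n\ge2$ of the hierarchy adds $2(1+g)/n$ times the squared distance of the final overdamped velocity from the gradients of polynomials of degree less than $n$, and this series converges. For $N=1$ and $g>0$, with the control cost measured against free motion, the same coefficient is optimal without any restriction on the length scale. For one-dimensional Gaussian states the result holds with exact boundary conditions.

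---

The least dissipation needed to move an overdamped Brownian particle between two states in finite time is given by optimal mass transport [1]. Nanomechanical systems have inertia, and the potential that drives them depends on position only. The controller must therefore return the momenta to equilibrium without being able to address them.

Muratore-Ginanneschi and Schwieger [2] posed this problem with a cost for the control, weighted by a parameter $g$. They derived Pontryagin's equations, rewrote them as a kinetic hierarchy, and observed that successive truncations should give better and better lower bounds. By a formal expansion they recovered optimal transport in the overdamped limit (see also [3]). The transport cost is known to bound the entropy production from below at any inertia [4].

The closest later work is by Sanders, Baldovin and Muratore-Ginanneschi [5], continued with Lucente [6]. For related costs in one dimension, they expand solutions of Pontryagin's equations by a multiscale method, with boundary conditions on the first two momentum moments. Their boundary layers already show the decay rates that appear below for $N=2$. These expansions are formal, and [6] notes that rigorous estimates of the residuals are lacking. Kicks and boundary layers in optimal protocols go back to [7], and the linear-response cost of an inertial harmonic trap was computed in [8].

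In this letter we prove matching upper and lower bounds for the cost of [2], to first order in the Stokes number and at every order $N$ of the hierarchy. Only the final condition is truncated; the dynamics is exact. We work with smooth end states with Gaussian-type tails, under hypotheses (H1) and (H2) below. The lower bounds do not assume that the protocol solves Pontryagin's equations. They cover all potentials that vary on the macroscopic scale, and a much wider class when $N=1$.

## Model

Let $m$ be the mass, $\beta$ the inverse temperature, $\tau$ the Stokes time and $t_{\rm f}$ the control horizon. We measure time in units of $t_{\rm f}$, energy in $1/\beta$, momentum in $\sqrt{m/\beta}$ and length in $\sqrt{\tau t_{\rm f}/(m\beta)}$. Write $\varepsilon=\tau/t_{\rm f}=\eta^2$ for the Stokes number and $\nabla=\nabla_q$. The density on $\mathbb R^{2d}$ obeys

$$\partial_t\rho+\eta^{-1}(p\cdot\nabla+F\cdot\nabla_p)\rho=\varepsilon^{-1}\nabla_p\cdot(p\rho+\nabla_p\rho),\qquad F=-\nabla U .\tag{1}$$

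It starts at $\rho_\iota=\mu_\iota(q)\gamma(p)$ and the target is $\rho_{\rm f}=\mu_{\rm f}(q)\gamma(p)$, where $\gamma$ is the standard Gaussian. The end states do not depend on $\varepsilon$, and we assume:

**(H1)** Each of $S_\iota=-\ln\mu_\iota$ and $S_{\rm f}=-\ln\mu_{\rm f}$ is smooth, has bounded derivatives of every order $\ge2$, and is the sum of a uniformly convex function and a bounded function.

This includes double wells with quadratic tails. It implies $q\cdot\nabla S\ge c|q|^2-C$ for both potentials.

A *protocol* is a smooth potential $U$ on $[0,1]\times\mathbb R^d$ whose $q$-derivatives of order $\ge2$ are bounded. The stochastic flow is then bi-Lipschitz with bounded derivatives, so $\rho$ is a positive Schwartz function. Hence $|\nabla_{q,p}\rho|^2/\rho$ decays rapidly, which justifies the integrations by parts below.

Let $\mu=\int\rho\,dp$ and $j=\mu v=\eta^{-1}\int p\rho\,dp$. We write $\|X\|^2=\int_0^1\mathbb E|X|^2dt$. The symbol $\iint$ denotes integration in $(t,q)$, and $[\,\cdot\,]_0^1$ the increment between $t=0$ and $t=1$. For fixed $g\ge0$ and $k\in\mathbb R$, the cost is

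$$J=\iint F\cdot j+g\|u\|^2,\qquad u=F-k\nabla\ln\mu .\tag{2}$$

The first term is the released heat plus the change of kinetic energy. If $\rho(1)=\rho_{\rm f}$, then $J=\beta\mathcal A-d/\varepsilon$, where $\mathcal A$ is the energy cost of [2]. The control is measured against free motion when $k=0$ and against local equilibrium when $k=1$.

The scaled Hermite moments $G_n(t,q,z)$, homogeneous of degree $n$ in $z\in\mathbb R^d$, are defined by the formal series

$$\sum_{n\ge0}G_n=\int\rho\,e^{z\cdot p/\eta-|z|^2/2\varepsilon}\,dp .\tag{3}$$

Thus $G_0=\mu$, $G_1=z\cdot j$ and $G_2=\frac12 z\cdot\Pi z$, with $\Pi=\varepsilon^{-1}\int(p\otimes p-\mathbb 1)\rho\,dp$.

A *family* is a choice of protocol for each small $\varepsilon$. Its derivative bounds may depend on $\varepsilon$ in any way. A family *reaches $\rho_{\rm f}$ to order $N$* if, at $t=1$,

$$\int(1+|q|^2)\,|\mu-\mu_{\rm f}|\,dq=o(\varepsilon),\qquad \int(1+|q|^2)\,|G_n|\,dq=o(1)\quad(1\le n\le N).\tag{4}$$

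The exact condition $\rho(1)=\rho_{\rm f}$ implies (4) for every $N$.

We use two classes of families.

- A family is *soft* if $\varepsilon\|F\|^2\to0$. In mean square, the potential then changes by much less than the thermal energy over one mean free path.
- A family is *macroscopic* if $F(t,\cdot)$ is bounded in $C^\infty_{\rm loc}$ and every moment $\mathbb E|F(t,q_t)|^n$ is bounded, uniformly in $t$ and $\varepsilon$. This is the spatial scaling used in [2], with no restriction on the time dependence.

Macroscopic families are soft.

## Overdamped limit

Put $\kappa=1-k$, $a=\sqrt{g/(1+g)}$ and $\nu=a|\kappa|$. The overdamped optimum $\mu_\star=e^{\ell_\star}$, $v_\star=\nabla\phi$ joins $\mu_\iota$ to $\mu_{\rm f}$ and solves

$$\partial_t\mu_\star+\nabla\cdot(\mu_\star v_\star)=0,\qquad \partial_t\phi+\tfrac12|\nabla\phi|^2+\nu^2\big(\Delta\ell_\star+\tfrac12|\nabla\ell_\star|^2\big)=0 .\tag{5}$$

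For $\nu>0$ this is a Schrödinger bridge [9]. For $\nu=0$ it is optimal transport, and in that case only we assume:

**(H2)** The optimal map $T$ from $\mu_\iota$ to $\mu_{\rm f}$ is bi-Lipschitz.

If $S_\iota$ and $S_{\rm f}$ are uniformly convex, (H2) follows from Caffarelli's contraction theorem [10]. For $d=1$ it follows from (H1). Indeed, $S'\asymp q$ at infinity, so both densities are comparable to $x\sqrt{\ln(1/x)}$ where the tail mass is $x\le\frac12$. Their ratio $T'$ is therefore bounded above and below.

Set $u_\star=v_\star+\kappa\nabla\ell_\star$, $v_\iota=v_\star(0)$ and $v_{\rm f}=v_\star(1)$. Let $|\cdot|_\iota$ and $|\cdot|_{\rm f}$ be the norms of $L^2(\mu_\iota)$ and $L^2(\mu_{\rm f})$. Let $\mathcal P_n$ be the space of gradients of polynomials of degree less than $n$. Define

$$J_0=\Big[\int\mu_\star\ell_\star\Big]_0^1+\iint\mu_\star\big(|v_\star|^2+g|u_\star|^2\big),\tag{6}$$

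$$\begin{aligned}C_N={}&(1+2gk)\iint\mu_\star|\nabla v_\star|^2+g\kappa\big(|\nabla S_{\rm f}|_{\rm f}^2-|\nabla S_\iota|_\iota^2\big)+\sqrt{g(1+g)}\,\big(|v_\iota|_\iota^2+|v_{\rm f}|_{\rm f}^2\big)\\&+2(1+g)\sum_{n=2}^N\frac1n\,\min_{P\in\mathcal P_n}|v_{\rm f}-P|_{\rm f}^2 .\end{aligned}\tag{7}$$

Matrix norms are Hilbert–Schmidt norms.

**Theorem.** *Assume (H1), and (H2) if $\nu=0$. Fix $N\ge1$ and let $\varepsilon\to0$.*

*(a) Every family that reaches $\rho_{\rm f}$ to order 1 has $J\ge J_0-O(\varepsilon)$. If the family is soft, or if $k=0$ and $g>0$, then $J\ge J_0+\varepsilon C_1-o(\varepsilon)$.*

*(b) Every macroscopic family that reaches $\rho_{\rm f}$ to order $N$ has $J\ge J_0+\varepsilon C_N-o(\varepsilon)$.*

*(c) For each $\delta>0$, some macroscopic family reaches $\rho_{\rm f}$ to order $N$ and has $J\le J_0+\varepsilon(C_N+\delta)$ for small $\varepsilon$. If $N\le2$ or $d=1$, it can be chosen with $\rho(1)-\rho_{\rm f}=O(\varepsilon^{(N+1)/2})$ in every polynomially weighted $L^1$ norm.*

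*(d) The sequence $C_N$ is nondecreasing with a finite limit $C_\infty$, and $C_\infty-C_N=O(1/N)$.*

In particular, for $N=2$ in any dimension and for all $N\ge2$ on the line, $C_N$ is the sharp coefficient for macroscopic families that reach the target with weighted $L^1$ error $o(\varepsilon^{N/2})$.

We first record the regularity of (5).

**Lemma 1.** *System (5) has a smooth solution such that $\ell_\star$, $\phi$ and all their derivatives grow at most polynomially. The fields $v_\star$ and $gu_\star$ have bounded gradients, and their time derivatives grow at most linearly. Moreover $\mu_\star\le Ce^{-c|q|^2}$.*

*Proof.* Let $\nu>0$. For marginals with finite second moments, Schrödinger's system is solvable [11]. That is, there are positive functions $\alpha_t=e^{\nu t\Delta}\alpha_0$ and $\bar\alpha_t=e^{\nu(1-t)\Delta}\bar\alpha_1$ with $\alpha_0\bar\alpha_0=\mu_\iota$ and $\alpha_1\bar\alpha_1=\mu_{\rm f}$. Then $\mu_\star=\alpha\bar\alpha$ and $\phi=\nu\ln(\bar\alpha/\alpha)$ solve (5).

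We bound derivatives through conditional laws, as in [12]. The function $\ln\alpha_1(y)+|y|^2/4\nu$ is a logarithmic Laplace transform, hence convex and smooth. Consider the probability measure proportional to

$$e^{-|x-y|^2/(4\nu(1-t))}\,\bar\alpha_1(y)\,dy .$$

Its potential is $S_{\rm f}$ plus a convex function, so it is a bounded perturbation of a uniformly log-concave measure. Central moments of Lipschitz functions are therefore bounded uniformly in $x$ and $t$.

At $t=0$, its cumulants are multiples of the derivatives of $\ln\bar\alpha_0(x)+|x|^2/4\nu$. So $\ln\bar\alpha_0$ has bounded derivatives of order $\ge2$. By symmetry so does $\ln\alpha_1$, and hence so does $b=\ln\bar\alpha_1$. Now differentiate $\ln\bar\alpha_t(x)=\ln\mathbb E\,e^{b(x+\sqrt{2\nu(1-t)}Z)}$, with $Z$ standard Gaussian. Each derivative is a sum of joint cumulants of derivatives of $b$ under the same measure. Those of order $\ge2$ are therefore bounded. The same holds for $\ln\alpha_t$, and the heat equations control the time derivatives.

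Let $\nu=0$, so that $gu_\star=gv_\star$. By (H2), the equation $\ln\det\nabla T=S_{\rm f}\circ T-S_\iota$ is uniformly elliptic. Interior $C^{2,\alpha}$ and Schauder estimates [13] on balls of radius $1/(1+|q|)$ give polynomial bounds on all derivatives of $T$. With $T_t=(1-t)\,\mathrm{id}+tT$, the claims follow from

$$v_\star\circ T_t=T-\mathrm{id},\qquad \ell_\star\circ T_t=-S_\iota-\ln\det\nabla T_t,\qquad \partial_tv_\star=-(v_\star\cdot\nabla)v_\star .$$

In both cases $\mu_\star$ is the image of $\mu_\iota$ under a bi-Lipschitz flow, which gives the Gaussian bound. ∎

## Bounds

We prove part (a). Equation (1) gives the hierarchy

$$(\varepsilon\partial_t+n)G_n=z\cdot(F-\nabla)G_{n-1}-\varepsilon\,\nabla\cdot\nabla_zG_{n+1},\tag{8}$$

whose first two levels are

$$\partial_t\mu+\nabla\cdot j=0,\qquad \mu u=j+\kappa\nabla\mu+\varepsilon(\partial_tj+\nabla\cdot\Pi).\tag{9}$$

*Completing the square.* By (5), the function $\Phi=2(1+g)\phi+2g\kappa\ell_\star$ satisfies

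$$\nabla\Phi=2(v_\star+gu_\star),\qquad -\partial_t\Phi=|v_\star|^2+g|u_\star|^2+2g\kappa\nabla\cdot u_\star .$$

Expanding around $v_\star$ and $u_\star$ and using (9), we obtain

$$\begin{aligned}\|v\|^2+g\|u\|^2={}&\Big[\int\Phi\mu+2g\varepsilon\int j\cdot u_\star\Big]_0^1+\|v-v_\star\|^2+g\|u-u_\star\|^2\\&-2g\varepsilon\iint(j\cdot\partial_tu_\star+\Pi:\nabla u_\star).\end{aligned}\tag{10}$$

The same computation for the overdamped optimum gives $J_0=[\int(\ell_\star+\Phi)\mu_\star]_0^1$.

Next we split the irreversible velocity into its conditional mean and a remainder, as in [4, 14]:

$$p+\nabla_p\ln\rho=\eta v+\varepsilon r .$$

Then $\mathbb E[r\,|\,q]=0$ and $\Pi=\mu\,v\otimes v+\int p\otimes r\,\rho\,dp$. Differentiating $\int\rho\ln(\rho/\gamma)$ in time gives

$$\iint F\cdot j=\Big[\int\ell_\star\mu\Big]_0^1+\int\rho(1)\ln\frac{\rho(1)}{\rho_{\rm f}}+\|v\|^2+\varepsilon\|r\|^2 .\tag{11}$$

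At $t=1$, the functions $\ell_\star$, $\Phi$ and $gu_\star$ grow at most quadratically. Hence (4), (10) and (11) yield

$$J-J_0\ge\|v-v_\star\|^2+g\|u-u_\star\|^2+\varepsilon\mathcal R-o(\varepsilon),\tag{12}$$

where

$$\mathcal R=\|r\|^2-2g\iint(j\cdot\partial_tu_\star+\Pi:\nabla u_\star).$$

*A priori estimates.* Pull $\mu$ back by the bi-Lipschitz flow of $v_\star$. The resulting curve has action at most $C\|v-v_\star\|^2$, so the Wasserstein distance satisfies

$$\sup_tW_2(\mu,\mu_\star)\le C\|v-v_\star\| .$$

Thus $\|q\|+\|v\|\le C(1+\|v-v_\star\|)$. The identity $\mathbb E|p|^2=d+\mathbb E[p\cdot(\eta v+\varepsilon r)]$ gives $\|p\|\le\sqrt d+\eta\|v\|+\varepsilon\|r\|$. By Lemma 1 and Young's inequality, for small $\varepsilon$,

$$\mathcal R\ge\tfrac12\|r\|^2-C\big(1+\|v-v_\star\|^2\big).$$

With (12), this proves $J\ge J_0-O(\varepsilon)$.

For the remaining lower bounds we may pass to a sequence along which $(J-J_0)/\varepsilon$ tends to its lower limit, and assume that limit finite. Then

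$$\|v-v_\star\|^2+g\|u-u_\star\|^2=O(\varepsilon),\qquad\|r\|=O(1).\tag{13}$$

If $k=0$ and $g>0$, then $u=F$, so (13) makes the sequence soft. From now on we may assume softness.

*The viscous term.* The Gaussian logarithmic Sobolev and Talagrand inequalities bound $W_2^2$ by the relative Fisher information [15]. Applied to the conditional law of $p$, they give

$$W_2^2\big(\rho(\cdot\,|\,q),\gamma(\cdot-\eta v)\big)\le\varepsilon^2\,\mathbb E[\,|r|^2\,|\,q\,].$$

Together with (13), this shows that $\rho\,dt\to\mu_\star\gamma\,dt$ in $W_2$. Let $\langle\cdot\rangle$ denote the average against $\gamma$. For odd $h\in C_c^\infty(\mathbb R^d)$, the same bound and a Taylor expansion give

$$\eta^{-1}\mathbb E[h(p)\,|\,q]=v_\star\cdot\langle\nabla_ph\rangle+O(\eta),\tag{14}$$

where the error is measured in $\|\cdot\|$ on compact sets of $q$.

Along a subsequence, $r\rho$ converges weakly to some $r_\infty\mu_\star\gamma$, with $\iint\mu_\star\langle|r_\infty|^2\rangle\le\liminf\|r\|^2$ [16, Thm. 5.4.4]. Test fields of linear growth are allowed, because second moments converge.

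To identify $r_\infty$, test (1) against $\varphi(t,q)b(p)$. Here $\varphi\in C_c^\infty((0,1)\times\mathbb R^d)$, and $b\in C_c^\infty(\mathbb R^d)$ is even. We get

$$\int_0^1\mathbb E[\varphi\,r\cdot\nabla_pb]\,dt=\int_0^1\mathbb E\big[b\,\partial_t\varphi+\eta^{-1}b\,p\cdot\nabla\varphi+\eta^{-1}\varphi\,(F-v)\cdot\nabla_pb\big]dt .$$

Apply (14) to the odd functions $bp$ and $\nabla_pb$. The errors vanish because $\eta\|F-v\|\to0$; this is the only use of softness. Since $j$ and $\Pi$ are bounded in $L^1$, (9) shows that $\mu(F-v)\to\nabla\mu_\star$ as distributions. With $\mathrm D_t=\partial_t+v_\star\cdot\nabla$, the right side therefore tends to

$$\langle b\rangle\iint\mu_\star\mathrm D_t\varphi+\langle\nabla_p^2b\rangle:\iint v_\star\otimes\nabla(\varphi\mu_\star)=-\langle\nabla_p^2b\rangle:\iint\varphi\mu_\star\nabla v_\star .$$

Let $b$ approach a quadratic form by cutoffs. We find that the symmetric part of $\langle p\otimes r_\infty\rangle$ is $-\nabla v_\star$. Bessel's inequality then gives $\langle|r_\infty|^2\rangle\ge|\nabla v_\star|^2$. Also $\Pi\to\mu_\star(v_\star\otimes v_\star-\nabla v_\star)$ against bounded continuous fields. Consequently $\liminf\mathcal R\ge\mathcal R_\star$, where

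$$\begin{aligned}\mathcal R_\star&=\iint\mu_\star\big(|\nabla v_\star|^2+2g\nabla v_\star:\nabla u_\star-2g\,v_\star\cdot\mathrm D_tu_\star\big)\\&=(1+2gk)\iint\mu_\star|\nabla v_\star|^2+g\Big[\int\mu_\star\big(\kappa|\nabla\ell_\star|^2-|v_\star|^2\big)\Big]_0^1 .\end{aligned}\tag{15}$$

The second line follows by pairing the identity $\mu_\star\mathrm D_t\nabla\ell_\star=-\nabla\cdot(\mu_\star\nabla v_\star)$ with $v_\star$ and with $\nabla\ell_\star$.

*Boundary layers.* Use the fast time $s=t/\varepsilon$ on $[0,\frac12]$ and $s=(1-t)/\varepsilon$ on $[\frac12,1]$. A prime denotes $\partial_s$. By (13) and the same compactness theorem, $v_\star-v$ has weak limits $w_\iota\in L^2(ds\,\mu_\iota)$ and $w_{\rm f}\in L^2(ds\,\mu_{\rm f})$ on $s>0$. For $g>0$, the field $u_\star-u$ has weak limits too.

On a bounded interval of $s$, the $L^1(ds\,dq)$ norm of $\varepsilon\Pi$ is at most $\int\mathbb E(|v|^2+|p||r|)\,dt$ over a time interval of length $O(\varepsilon)$. This tends to zero by (13) and the convergence of second moments. We may thus pass to the limit in (9), using test functions that need not vanish at $s=0$. Since $j(0)=0$ and $j(1)\to0$, we find for $g>0$ that

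$$w_\iota(0)=v_\iota,\qquad w_{\rm f}(0)=v_{\rm f},$$

and that the limits of $u_\star-u$ are $w_\iota+w_\iota'$ and $w_{\rm f}-w_{\rm f}'$.

For an $H^1$ function $w$ with values in a Hilbert space, put $y=w+aw'$. Then

$$\int_0^\infty\big(|w|^2+g|w\pm w'|^2\big)ds=\big(\sqrt{g(1+g)}\mp g\big)|w(0)|^2+(1+g)\int_0^\infty|y|^2ds .\tag{16}$$

For $g=0$ we set $y=w$, and neither a derivative nor a boundary value is needed. Combining (12), (15), (16) and lower semicontinuity gives

$$\liminf\frac{J-J_0}{\varepsilon}\ge C_1+(1+g)\int_0^\infty\big(|y_\iota|_\iota^2+|y_{\rm f}|_{\rm f}^2\big)ds .\tag{17}$$

This proves (a).

## Kinetic hierarchies and controllability

Each further level of the hierarchy imposes one linear constraint on $y_{\rm f}$. The reason is that the cumulant equations become linear inside the final layer. Write $D=z\cdot\nabla$ and $\hat y(\zeta)=\int_0^\infty e^{-\zeta s}y(s)\,ds$.

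**Lemma 2.** *Let $\lambda_1,\lambda_2,\dots$ be bounded functions of $s\ge0$ with values in $C^\infty_{\rm loc}$, such that*

$$(i-\partial_s)\lambda_i=-D\lambda_{i-1}\qquad(i\ge2).\tag{18}$$

*If $n\ge2$ and $\lambda_i(0)=0$ for $2\le i<n$, then $\lambda_n(0)=-D^{n-1}\hat\lambda_1(n)/(n-2)!$.*

*Proof.* The Laplace transform of (18) at $\zeta=n$ is $(i-n)\hat\lambda_i(n)+\lambda_i(0)=-D\hat\lambda_{i-1}(n)$. Use it for $i=2,\dots,n$. ∎

The cost of such constraints is a classical computation from Müntz approximation.

**Lemma 3.** *For $i\ge1$, define $Y_i$ by*

$$\hat Y_i(\zeta)=\frac1\zeta\Big(1-\prod_{n=2}^i\frac{n-\zeta}{n+\zeta}\Big).$$

*Let $x$ be a vector in a Hilbert space. Let $y$ be square integrable, with $\hat y(n)=x/n$ for $2\le n\le i$. Then*

$$\int_0^\infty|y|^2ds=2|x|^2\sum_{n=2}^i\frac1n+\int_0^\infty|y-Y_i\,x|^2ds .\tag{19}$$

*Proof.* The rational function $\hat Y_i$ vanishes at infinity, and its only poles are simple ones at $-2,\dots,-i$. Hence $Y_i=\sum_{n=2}^ic_ne^{-ns}$. Since $\hat Y_i(n)=1/n$, the function $y-Y_ix$ is orthogonal to $Y_ix$. Finally,

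$$\int_0^\infty Y_i^2\,ds=\sum_{n=2}^i\frac{c_n}n=\hat Y_i(0)=2\sum_{n=2}^i\frac1n .\qquad∎$$

*Proof of (b).* We continue with the sequence satisfying (13), now macroscopic. Bounds and limits of distributions in $q$ are understood uniformly on bounded sets of test functions. They are preserved by differentiation and by multiplication by $F$.

Variation of constants in the equation for $p_t$ shows that all moments of $p_t$ are bounded. Hence $G_n=O(\eta^{-n})$, uniformly in $t$. Suppose that $G_n=O(1+\eta^{i-n})$ for all $n$. Integrating (8) from $G_n(0)=0$, $n\ge1$, improves this to $O(1+\eta^{i+1-n})$. By induction on $i$, every $G_n$ is bounded.

Define $\tilde\Lambda_n$, with zero initial values, by

$$(\varepsilon\partial_t+1)\tilde\Lambda_1=z\cdot(F+\nabla S_{\rm f}),\qquad(\varepsilon\partial_t+n)\tilde\Lambda_n=-D\tilde\Lambda_{n-1}\quad(n\ge2).$$

These functions and their $s$-derivatives are bounded in $C^\infty_{\rm loc}$. Along a subsequence, $\tilde\Lambda_n(1-\varepsilon s)$ converges locally uniformly to a solution $\lambda_n(s)$ of (18).

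The homogeneous parts $\tilde G_n$, $n\ge1$, of $\mu_{\rm f}\exp\sum_n\tilde\Lambda_n$ satisfy (8) without its last term, and that term is $O(\varepsilon)$. Also $G_0(1-\varepsilon s)\to\mu_{\rm f}=\tilde G_0$. Variation of constants, dominated convergence and induction on $n$ give

$$(G_n-\tilde G_n)(1-\varepsilon s)\to0\qquad\text{for every }s\ge0 .$$

It follows that $\lambda_1=z\cdot(v_{\rm f}-w_{\rm f})$. By (4), it also follows that $\lambda_n(0)=0$ for $1\le n\le N$.

Since $F$ is a gradient, $\hat\lambda_1(n)=D\psi$ for some function $\psi$. For $2\le n\le N$, Lemma 2 gives $D^n\psi=0$ for all $z$, so $\psi$ is a polynomial of degree less than $n$. Using $\hat y_{\rm f}(n)=(1+an)\hat w_{\rm f}(n)-av_{\rm f}$, we conclude that

$$\hat y_{\rm f}(n)-v_{\rm f}/n\in\mathcal P_n\qquad(2\le n\le N).\tag{20}$$

Split the vector fields in $L^2(\mu_{\rm f})$ into the orthogonal spaces $E_i=\mathcal P_{i+1}\ominus\mathcal P_i$ for $1\le i<N$, and $E_N=\mathcal P_N^\perp$. Let $v^{(i)}$ be the component of $v_{\rm f}$ in $E_i$. By (20), the component of $y_{\rm f}$ in $E_i$ satisfies the hypothesis of Lemma 3 with $x=v^{(i)}$. Therefore

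$$\int_0^\infty|y_{\rm f}|_{\rm f}^2\,ds\ge2\sum_{i=1}^N|v^{(i)}|_{\rm f}^2\sum_{n=2}^i\frac1n=2\sum_{n=2}^N\frac1n\min_{P\in\mathcal P_n}|v_{\rm f}-P|_{\rm f}^2 .\tag{21}$$

Together with (17), this proves (b). ∎

*Proof of (d).* The density $\mu_{\rm f}$ is bounded by a multiple of a Gaussian density. Expand $\phi(1)$ in the Hermite polynomials of that Gaussian and keep the degrees below $n$. Since $\nabla^2\phi(1)$ is bounded, the gradient of the remainder has squared norm at most $C/(n-1)$. The terms of the series in (7) are thus $O(n^{-2})$. ∎

## Optimal control

We prove (c) by constructing protocols that nearly saturate (17) and (21). In the first three steps, $O(\varepsilon^i)$ denotes a function each of whose $q$-derivatives is bounded by $\varepsilon^i$ times a polynomial in $|q|$, uniformly in $t$.

*Step 1: the profiles.* Choose $\theta_0,\dots,\theta_N\in C_c^\infty[0,\infty)$ dual to the linearly independent functionals

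$$\hat\theta(0),\quad\theta(0),\quad\hat\theta(2),\quad\dots,\quad\hat\theta(N),$$

in this order. The $H^1$ norm of $\theta_0$ can be made arbitrarily small. To do so, spread a bump of unit integral over $[L,2L]$ with $L$ large, and subtract exponentially small multiples of $\theta_2,\dots,\theta_N$.

Next choose $\omega_1,\dots,\omega_N\in C_c^\infty[0,\infty)$ with

$$\omega_i(0)=1,\qquad\hat\omega_i(n)=1/n\quad(2\le n\le i),$$

and with $\omega_i+a\omega_i'$ as close to $Y_i$ in $L^2$ as we wish. For $a>0$, approximate in $H^1$ the solution of $\omega+a\omega'=Y_i$, $\omega(0)=1$. For $a=0$, approximate $Y_i$ in $L^2$ by functions equal to 1 at the origin. Small multiples of $\theta_1,\dots,\theta_N$ then restore the constraints.

Put $w_\iota=\omega_1v_\iota$ and $w_{\rm f}=\sum_i\omega_iv^{(i)}$, and define the gradient field

$$f=v_\star-(w_\iota+w_\iota')\Big(\frac t\varepsilon\Big)-(w_{\rm f}-w_{\rm f}')\Big(\frac{1-t}\varepsilon\Big).\tag{22}$$

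*Step 2: approximate cumulants.* Write $\sum_nG_n=e^\Lambda$ with $\Lambda=\ell+\sum_{n\ge1}\Lambda_n$ and $\Lambda_1=z\cdot v$. Take $F=f+\nabla\ell$. Let $\mathcal N_n$ be the part of degree $n$ in $z$ of $\nabla\cdot\nabla_z\Lambda+\nabla\Lambda\cdot\nabla_z\Lambda$. Then (8) becomes

$$\begin{aligned}(\varepsilon\partial_t+1)\Lambda_1&=z\cdot f-\varepsilon\mathcal N_1,\\(\varepsilon\partial_t+n)\Lambda_n&=-D\Lambda_{n-1}-\varepsilon\mathcal N_n\qquad(n\ge2),\\ \mathrm D_t\ell&=-\nabla\cdot v-(v-v_\star)\cdot\nabla\ell,\end{aligned}\tag{23}$$

with $\ell(0)=-S_\iota$ and $\Lambda_n(0)=0$.

Fix $M=N+24$ and set $\Lambda_n=0$ for $n>M$. We solve the remaining equations by iteration, starting from $\Lambda=\ell_\star$. In each round, the terms $\mathcal N_n$ and the factor $\nabla\ell$ on the right of the last line are taken from the previous iterate. The equations are then linear and are solved in the order written. The last one is integrated along the bi-Lipschitz flow of $v_\star$, which preserves polynomial bounds.

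After every round, $\Lambda_n=O(1)$ and

$$v=v_\star-w_\iota-w_{\rm f}+O(\varepsilon),\qquad\ell=\ell_\star+O(\varepsilon).\tag{24}$$

The previous iterate enters only with a factor $\varepsilon$, or with the factor $v-v_\star$, whose modulus has time integral $O(\varepsilon)$. Successive differences therefore gain one power of $\varepsilon$ per round. After $M+1$ rounds, (23) holds for $\ell$ and for $n\le M$ up to $O(\varepsilon^M)$. We keep this iterate.

In the final layer, $\Lambda_n=\lambda_n(s)+O(\varepsilon)$, where $\lambda$ is the bounded solution of (18) with $\lambda_1=z\cdot(v_{\rm f}-w_{\rm f})$. Our profiles satisfy $w_{\rm f}(0)=v_{\rm f}$ and $v_{\rm f}/n-\hat w_{\rm f}(n)\in\mathcal P_n$ for $2\le n\le N$. Lemma 2 gives $\Lambda_n(1)=O(\varepsilon)$ for $1\le n\le N$.

*Step 3: correcting the final state.* Add $\varepsilon^i\theta(s)\nabla\psi$ to $w_{\rm f}$, where $i\ge0$, $\theta\in C_c^\infty[0,\infty)$ and $\psi=O(1)$. The iterates change only during a final time interval of length $O(\varepsilon)$. By induction over the rounds, each $\Lambda_n$ changes by $O(\varepsilon^i)$ and $\ell$ by $O(\varepsilon^{i+1})$. Inserting these bounds in (23), we find that the final values change by

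$$\delta\ell(1)=\varepsilon^{i+1}\hat\theta(0)\,\mathcal K\psi+O(\varepsilon^{i+2}),\qquad\delta\Lambda_n(1)=\varepsilon^i\lambda_n(0)+O(\varepsilon^{i+1}).\tag{25}$$

Here $\mathcal K=\Delta-\nabla S_{\rm f}\cdot\nabla$, and $\lambda$ now solves (18) with $\lambda_1=-\theta D\psi$.

If $h=O(1)$ has zero mean under $\mu_{\rm f}$, then $\mathcal K\psi=h$ has a solution $\psi=O(1)$. Indeed, each $V=(1+|q|^2)^n$ satisfies $\mathcal KV\le-cV+C$. So $e^{t\mathcal K}h$ decays exponentially in the supremum norm weighted by $1/V$, for $n$ large [17, Thm. 6.1]. Take $\psi=-\int_0^\infty e^{t\mathcal K}h\,dt$, and use interior Schauder estimates for its derivatives.

Let $R=\ln(1/\varepsilon)$ and $\chi_R(q)=\chi(q/R)$, where $\chi$ is a smooth cutoff equal to 1 on $|q|\le1$ and to 0 on $|q|\ge2$. On $|q|\le2R$ we have $e^\ell\le2\mu_\star$ for small $\varepsilon$. By the Gaussian bound, all errors caused by this cutoff are smaller than any power of $\varepsilon$. In particular, the last line of (23) gives $\int\chi_Re^\ell=1+O(\varepsilon^M)$.

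Suppose $\ell(1)+S_{\rm f}=\varepsilon^{i+1}h$ with $h=O(1)$ and $i\le N$. This conservation of mass forces $\int h\mu_{\rm f}=O(\varepsilon)$. By (25), a correction $\varepsilon^i\theta_0\nabla\psi$ then reduces $\ell(1)+S_{\rm f}$ to $O(\varepsilon^{i+2})$. By Lemma 2, it changes $\Lambda_1(1),\dots,\Lambda_N(1)$ only by $O(\varepsilon^{i+1})$.

Making this correction once, with $i=0$, we arrive at the case $i=1$ of

$$\ell(1)+S_{\rm f}=O(\varepsilon^{i+1}),\qquad\Lambda_n(1)=O(\varepsilon^i)\quad(1\le n\le N).\tag{26}$$

The function $\psi$ in this first correction does not depend on $\theta_0$. So the change of $w_{\rm f}$ can be made arbitrarily small in $H^1(ds;L^2(\mu_{\rm f}))$, uniformly in $\varepsilon$.

For $d=1$ we continue. A correction $\varepsilon^i\theta_n\nabla\psi_n$ with $n\ge1$ changes $\Lambda_n(1)$, to leading order, by a nonzero multiple of $\varepsilon^iz^n\partial_q^n\psi_n$. To leading order it leaves $\ell(1)$ and the lower cumulants unchanged. On the line, $\partial_q^n$ is inverted by integration. Corrections with $n=0,1,\dots,N$, in this order, therefore raise $i$ by one in (26). We repeat until $i=N$.

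*Step 4: the true dynamics.* Write $f=\nabla\Psi$ with $\Psi(t,0)=0$, and define

$$U=-\chi_{2R}\,(\ell+\Psi),\qquad\bar\rho=\chi_R\sum_{n=0}^M\eta^n\,(e^\Lambda)_n\big|_{z=-\nabla_p}\,\gamma .\tag{27}$$

The function $\bar\rho$ solves (1) up to a residual $O(\eta^{M-1})$ in every polynomially weighted $L^1$ norm. The leading error comes from the omitted level $M+1$.

The force and each of its $q$-derivatives are bounded by a power of $R$. With $B$ a Brownian motion, the true position is

$$q_t=q_0+\eta(1-e^{-t/\varepsilon})p_0+\int_0^t\big(1-e^{-(t-t')/\varepsilon}\big)\big(F\,dt'+\sqrt2\,dB_{t'}\big).\tag{28}$$

This formula and the one for $p_t$ bound the propagator of (1) by a power of $R$ in each weighted norm. Duhamel's formula gives $\rho-\bar\rho=O(\eta^{M-2})$ in these norms. Hence the family is macroscopic, and (26) gives the claims of (c) about the final state.

For $k\ne0$ the cost also involves $\nabla\ln\mu$. We claim that

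$$\int|\nabla^2\mu|\,dq\le C\varepsilon^{-1},\qquad\mathbb E|\nabla\ln\mu|^4\le C\varepsilon^{-2}.$$

For $t\ge\varepsilon$, put $\xi=(B_t-B_{t-\varepsilon})/\eta$. Condition on the initial state, on $B$ before time $t-\varepsilon$, and on the Brownian bridge over $[t-\varepsilon,t]$. Differentiate (28), and use that $\varepsilon$ times any power of $R$ tends to zero. The map $\xi\mapsto q_t/\eta$ has derivative $(\sqrt2/e)\mathbb 1+o(1)$, uniformly, and bounded higher derivatives. It is therefore a diffeomorphism, and the conditional density of $q_t$ obeys both bounds. Both functionals are convex in the density, so $\mu$ obeys them too. For $t<\varepsilon$, use the map $q_0\mapsto q_t$ instead.

Apply the inequality $\|\nabla h\|_{L^1}^2\le C\|h\|_{L^1}\|\nabla^2h\|_{L^1}$ to $h=\mu-\chi_Re^\ell$. It shows that $X=\nabla\ln\mu-\nabla\ell$ has $\mathbb E|X|=O(\eta^{M/2-2})$. By Hölder's inequality,

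$$\mathbb E|X|^2\le(\mathbb E|X|)^{2/3}(\mathbb E|X|^4)^{1/3}=O(\eta^{(M-8)/3})=o(\varepsilon^2).$$

*Step 5: the cost.* Up to $o(\varepsilon)$, we may now evaluate $J$ with

$$\mu=\chi_Re^\ell,\qquad j=\mu v,\qquad u=f+\kappa\nabla\ell,\qquad\Pi=\mu(v\otimes v+\pi),$$

where $\Lambda_2=\frac12z\cdot\pi z$. These fields satisfy (9), and hence (10), up to $o(\varepsilon)$. Pairing (9) with $v$ also gives

$$\iint F\cdot j=\Big[\int\mu\big(\ell+\tfrac\varepsilon2|v|^2\big)\Big]_0^1+\|v\|^2-\varepsilon\iint\mu\,\pi:\nabla v+o(\varepsilon).$$

For fixed $t\in(0,1)$, (23) and (24) show that $v\to v_\star$ and $\pi\to-\nabla v_\star$, together with their derivatives. The Gaussian bound permits dominated convergence. Moreover $u-u_\star=f-v_\star+O(\varepsilon)$. Using (10), (15), (16) and (26), we obtain

$$\frac{J-J_0}\varepsilon=C_1+(1+g)\int_0^\infty\big(|w_\iota+aw_\iota'|_\iota^2+|w_{\rm f}+aw_{\rm f}'|_{\rm f}^2\big)ds+o(1).$$

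Choose first the $\omega_i$ and then $\theta_0$. By Lemma 3, the right side can be made smaller than $C_N+\delta$ for small $\varepsilon$. This completes the proof of the theorem. ∎

## Limit of vanishing $g$

For $k=1$, or for $g=0$, the overdamped problem is optimal transport. Then $|v_\iota|_\iota=|v_{\rm f}|_{\rm f}=W$, where $W=W_2(\mu_\iota,\mu_{\rm f})$. Along a trajectory, each eigenvalue $x$ of $\nabla T$ contributes

$$\int_0^1\frac{(x-1)^2}{(1-t+tx)^2}\,dt=x+x^{-1}-2$$

to the viscous term. Hence $J_0=[\int\mu_\star\ell_\star]_0^1+(1+g)W^2$ and

$$C_1=(1+2g)\int\operatorname{tr}\big(\nabla T+(\nabla T)^{-1}-2\,\mathbb 1\big)\,d\mu_\iota+2\sqrt{g(1+g)}\,W^2 .\tag{29}$$

At $g=0$ this is positive unless $T$ is a translation. For all other data, soft families miss the transport bound on the entropy production by an amount of order $\varepsilon$.

The last term of (29) comes from layers of duration $a\tau$, which collapse as $g\to0$. The layer imposed by the higher moments persists. By (17) and (19), a macroscopic family at $g=0$ whose coefficient is within $\delta$ of $C_N$ has a final velocity profile within $\sqrt\delta$, in $L^2(ds\,\mu_{\rm f})$, of

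$$\sum_{i=1}^N\big(1-Y_i(s)\big)v^{(i)}.$$

For example, $1-Y_2(s)=1-2e^{-2s}$. An optimal compression therefore overshoots, and turns into an expansion a time $\frac12\tau\ln2$ before the end. This restores the temperature of the momenta.

## Evolution between Gaussian states

For the one-dimensional example of [2], the final condition can be met exactly.

**Corollary.** *Let $d=1$ and let both end states be Gaussian. Among macroscopic families with $\rho(1)=\rho_{\rm f}$, anharmonic ones included, the infimum of $\liminf(J-J_0)/\varepsilon$ is $C_2=C_\infty$. Quadratic potentials approach it.*

*Proof.* Here $\ell_\star$ and $\phi$ are quadratic in $q$, so $v_{\rm f}\in\mathcal P_3$ and $C_2=C_\infty$. The lower bound is part (b).

For the upper bound, run Steps 1–3 with $N=2$ up to the first correction. The iteration preserves quadratic polynomials in $(q,z)$. For small $\varepsilon$ it is a contraction on a ball of continuous paths in this finite-dimensional space. Its fixed point is an exact Gaussian solution of (1), so no cutoff is needed.

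Now add $\varepsilon\sum_{n=0}^2\theta_n\nabla\psi_n$ to $w_{\rm f}$, with $\psi_0,\psi_1\in\operatorname{span}(q,q^2)$ and $\psi_2\in\operatorname{span}(q^2)$. Let $c\in\mathbb R^5$ be the coefficients. The final errors $\varepsilon^{-2}\nabla(\ell+S_{\rm f})$, $\varepsilon^{-1}\Lambda_1$ and $\varepsilon^{-1}\Lambda_2$ also have five coefficients, which depend continuously on $c$. By (25) they equal $b_\varepsilon+Ac+O(\varepsilon)$ for bounded $c$, where $b_\varepsilon$ is bounded and $A$ is invertible. Brouwer's theorem gives a bounded $c$ at which they vanish. Conservation of mass fixes the constant in $\ell$, and Step 5 gives the cost. ∎

For $k=1$, let $\sigma_\iota$ and $\sigma_{\rm f}$ be the standard deviations and $\bar q$ the displacement of the mean. Then

$$C_2=(\sigma_{\rm f}-\sigma_\iota)^2\Big(1+g+\frac{1+2g}{\sigma_\iota\sigma_{\rm f}}\Big)+2\sqrt{g(1+g)}\,\big(\bar q^{\,2}+(\sigma_{\rm f}-\sigma_\iota)^2\big).$$

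## Conclusion

Under (H1), and (H2) in the transport case, formula (7) is the sharp first inertial correction for macroscopic protocols at every order of the kinetic hierarchy. It is computed from the overdamped optimum alone, and the protocols (27) approach it.

The lower bounds apply in particular to the exact final condition. The matching protocols meet that condition exactly for one-dimensional Gaussian states, to any fixed power of $\varepsilon$ on the line, and in the sense of (4) in general. We have not determined whether forces on the scale of the mean free path can lower the coefficient, except for $N=1$, $k=0$ and $g>0$, where they cannot.
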